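# How Far Repeated Inaccurate Diagnoses Can Improve the Cube-Root Rate for Interval-Censored Data with a Terminal Event

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Zeng and Wang (2026) estimate the cumulative baseline hazard of a misdiagnosed, interval-censored event at the rate $n^{-1/3}$ in a Cox model with a terminal event. We determine how far any estimator and any monitoring schedule can improve this rate with at most $K\ge2$ visits per subject. Diagnostic errors are conditionally independent with known positive probabilities, and visits may be arbitrarily close. The baseline hazard is bounded above and below, and covariate paths are bounded and Lipschitz. With the other model parameters given, we find the minimax integrated squared error up to constants, uniformly in $n$ and $K$. It has three regimes, separated by explicit multiples $\kappa_1\log n<\kappa_2\log n$. In the first it is $(n\rho^K)^{-2/3}$, so each visit *multiplies* the effective sample size by an explicit $\rho>1$. In the second its exponent is a nonlinear function of $K/\log n$. In the third it is $n^{-1}\{1+(\log n)^2/K\}$. The lower bound allows adaptive scheduling and an autopsy after every death, while the attaining procedure uses neither. Estimating the other parameters adds at most a constant times their mean squared error.

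**Keywords:** Diagnosis accuracy; Interval censoring; Minimax lower bound; Monitoring schedule; Terminal event.

## 1. Introduction

When disease status is assessed only at clinic visits, the distribution of onset is harder to estimate than under right censoring. The typical rate is $n^{-1/3}$ (Groeneboom and Wellner, 1992), although Cox regression coefficients remain estimable at the rate $n^{-1/2}$ (Huang, 1996). Error-prone tests were treated by Balasubramanian and Lagakos (2003) and McKeown and Jewell (2010), and Gu and Balasubramanian (2016) gave power calculations for such studies. Deng, Zeng and Wang (2026) added a dependent terminal event and postmortem diagnoses. They report efficient estimation of the regression parameters, and the rate $n^{-1/3}$ for the cumulative baseline hazard when visits are separated by a fixed gap.

With perfect diagnoses, closely spaced visits are known to help. Two visits whose joint density is positive on the diagonal give the minimax rate $(n\log n)^{-1/3}$ (Birgé, 1999; Groeneboom and Ketelaars, 2011). If the two times can be chosen, a dyadic scheme comes within logarithmic factors of $n^{-1/2}$ in Lévy distance (Dai, Lin and Slivkins, 2026, Theorem 3.2). Both gains arise because onset within a short interval is rare, so its indicator has small variance. Misdiagnosis destroys this property, since a negative result followed by a positive one is common however short the interval. Majority votes over a large multiple of $\log n$ tests would restore it. That observation does not show how many tests are necessary, or what fewer can achieve.

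This paper answers both questions in the model of Deng, Zeng and Wang. We prove matching upper and lower bounds for every sample size and every cap $K\ge2$ on the number of visits. For bounded $K$, their rate is optimal over all schedules. As $K$ grows, the risk first falls exponentially and then passes through two phase transitions. Both bounds come from one quantity: the number of visits left over after one sequential test has confirmed that a subject was healthy and another has confirmed that the subject is now diseased.

Several tools are borrowed. Dividing subjects among dyadic scales follows Cormode, Kulkarni and Srivastava (2019) and Dai, Lin and Slivkins (2026). Combining a bound on the trace of the Fisher information with the van Trees inequality follows Barnes, Han and Özgür (2020). Liu, Chang and Hu (2026) used that method, with cosine perturbations, to obtain a squared logarithm for locally private distribution functions. Our tilting argument is of the type of Bahadur and Rao (1960), and the resulting exponent resembles that of Gallager (1965) in shape. The new parts are the information bound for adaptively scheduled diagnoses with autopsy, the unbiased statistics that attain it, and the resulting rates.

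## 2. Motivating Application

In the Alzheimer's disease cohort analyzed by Deng, Zeng and Wang, participants made between 1 and 19 visits and some decedents were autopsied. Clinical diagnosis was assigned sensitivity 0.83 and specificity 0.55. Those authors suggest closer monitoring of high-risk patients. A future study could therefore add visits, adapt visits to earlier results, or add autopsies. We compare these options for the purpose of estimating the cumulative baseline hazard.

## 3. Method

### 3.1 Models and monitoring schedules

The study period is $[0,1]$. Each of $n$ independent subjects has external covariates $X(\cdot)$ and an independent random effect $b\sim N(0,\sigma^2)$. Given these, the onset time $T$ and the death time $D$ are independent, with hazards

$$\lambda(t)e^{\beta^\top X(t)+b}\qquad\text{and}\qquad \nu(t)e^{\gamma^\top X(t)+b}.$$

Write $\Lambda$ and $V$ for the integrals of $\lambda$ and $\nu$, and $\theta=(\beta,\gamma,\sigma^2)$. With censoring time $C^*\le1$, let $Y=\min(D,C^*)$ and $\Delta=1\{D\le C^*\}$.

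Given the event times and everything observed earlier, a diagnosis $\xi\in\{0,1\}$ at time $Q$ has law $h_0$ if $Q<T$ and law $h_1$ if $Q\ge T$. Here $h_0(0)=q$ is the specificity and $h_1(1)=p$ is the sensitivity. If exactly $j$ of $K$ visits precede onset, the results $y\in\{0,1\}^K$ have probability

$$P_j(y)=\prod_{i\le j}h_0(y_i)\prod_{i>j}h_1(y_i).$$

A *$K$-visit schedule* plans times $0\le Q_1\le\dots\le Q_K\le1$ for each subject in turn. The time $Q_j$ may depend on the subject's covariates and first $j-1$ diagnoses, on the records of earlier subjects, and on independent randomization. The visit takes place if $Q_j\le Y$. We set $Q_0=0$ and $Q_{K+1}=\infty$. Any rule based on the observed data may select decedents for autopsy, which reveals $W=1\{T\le Y\}$.

### 3.2 The information in $K$ diagnoses

Let $\ell=\log(h_1/h_0)$. Let $S^0$ and $S^1$ be independent random walks started at zero. The increments of $S^0$ are $-\ell(\xi)$ with $\xi\sim h_0$, and those of $S^1$ are $\ell(\xi)$ with $\xi\sim h_1$. Write $\bar S^i_j=\max_{0\le k\le j}S^i_k$. For $d\ge0$, define

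$$J(d)=\sum_{j=0}^K E\min\{1,\,e^{\bar S^0_j-d},\,e^{\bar S^1_{K-j}-d}\},\qquad H(d)=\int_0^dJ(x)^{-1/2}\,dx. \tag{1}$$

Onset in a given interval of length $e^{-d}$ has probability of order $e^{-d}$. Confirming it therefore takes $d$ units of log likelihood on each side, and $J(d)$ measures how often $K$ diagnoses supply this evidence.

The function $J$ is nonincreasing, $e^dJ(d)$ is nondecreasing, and $e^{-d}\le J(d)\le K+1$. Define $d_n$ and $r_{n,K}$ by

$$e^{d_n}H(d_n)=\sqrt n,\qquad r_{n,K}=n^{-1}+e^{-2d_n}. \tag{2}$$

The bound $J(d)\ge e^{-d}$ implies $d_n\ge1/2$.

### 3.3 A schedule and an estimator

We first estimate $F(t)=P(T\le t,Y=1)$. Let $L=\lceil d_n/\log2\rceil$ and $B_{lk}=((k-1)2^{-l},k2^{-l}]$. Assign each subject independently to a level $l\in\{0,\dots,L\}$ with probability

$$\varpi_l\propto v_l^{1/2},\qquad v_l=\frac{1+K2^{-l}}{J(l\log2)}.$$

At level $l$, put $\delta=2^{-l}$ and draw $U$ uniformly from the $M_l=2^l+K-2$ integers $2-K,\dots,2^l-1$. Let $Q_j$ be $(U+j-1)\delta$, truncated to $[0,1]$. Then $(Q_j,Q_{j+1}]=B_{l,U+j}$ whenever $1\le j<K$ and $1\le U+j\le2^l$.

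For $1\le j<K$, define

$$\pi_{jm}=\begin{cases}\exp\{\sum_{i=m+1}^{j-1}\ell(\xi_i)\},&0\le m<j,\\ \exp\{-\sum_{i=j+2}^{m}\ell(\xi_i)\},&j<m\le K,\end{cases}$$

with empty sums equal to zero. This is the likelihood ratio of $P_m$ to $P_j$ after deleting diagnoses $j$ and $j+1$. Set

$$\omega_j=\frac{\min\{1,\delta/\pi_{j0},\delta/\pi_{jK}\}}{\sum_{m\ne j}\pi_{jm}},\qquad \phi_j=1\{Y=1\}\,\frac{(p-\xi_j)(\xi_{j+1}-1+q)}{(p+q-1)^2}\,\omega_j. \tag{3}$$

The two adjacent diagnoses remove the bias, and the remaining ones control the variance. Let $E_j$ denote expectation under $P_j$, and let $\Gamma_l=\sum_{j=1}^{K-1}E_j\omega_j$, which is known. Let $\bar Z_{lk}$ be the sample mean of

$$Z_{lk}=1\{\text{level}=l\}\frac{M_l}{\varpi_l\Gamma_l}\sum_{j=1}^{K-1}1\{U+j=k\}\phi_j .$$

With $\tau_{lk}$ the symmetric tent function of height one on $B_{l-1,k}$, the estimator is

$$\widehat F(t)=t\bar Z_{01}+\frac12\sum_{l=1}^L\sum_{k=1}^{2^{l-1}}(\bar Z_{l,2k-1}-\bar Z_{l,2k})\tau_{lk}(t). \tag{4}$$

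The schedule and the rule defining $\widehat F$ depend only on $(n,K,p,q)$.

### 3.4 Recovering the cumulative baseline hazard

The model specifies $f(t,X;\Lambda,\theta,V)=P(T\le t\mid X,Y=1)$. Given values or estimates $(\tilde\theta,\tilde V)$, put

$$\widetilde\Psi(\Lambda)(t)=\frac1n\sum_{i=1}^n1\{Y_i=1\}f(t,X_i;\Lambda,\tilde\theta,\tilde V).$$

We let $\widehat\Lambda$ minimize $\|\widehat F-\widetilde\Psi(\Lambda)\|_2$ over the compact class $\mathcal L$ defined below. Here $\|\cdot\|_2$ is the norm of $L_2[0,1]$.

## 4. Asymptotic Theory

We use four conditions.

**Condition 1.** $\Lambda$ belongs to $\mathcal L=\{\int_0^\cdot\lambda:\lambda_-\le\lambda\le\lambda_+\}$, where $0<\lambda_-<\lambda_+<\infty$. Also $\nu\le\nu_+<\infty$, and $\theta$ lies in a compact set $\Theta$ on which $\sigma^2>0$.

**Condition 2.** The paths of $X$ are uniformly bounded and uniformly Lipschitz.

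**Condition 3.** $C^*$ is independent of $(T,D,b)$ given $X$, and $P(C^*=1)\ge c_0>0$.

**Condition 4.** The values $p,q\in(0,1)$ are known, and $p+q>1$.

Condition 1 imposes no modulus of continuity on $\lambda$. Restricting it to continuous $\lambda$ leaves the minimax risk unchanged, because the law of the data is continuous in total variation as a function of $\lambda\in L_1$. The case $p+q<1$ reduces to Condition 4 by exchanging the labels.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constants in these conditions, including $p$ and $q$. They never depend on $n$, $K$ or the schedule. Throughout, $n,K\ge2$.

For the lower bound we use *augmented data*, in which every decedent is autopsied and all $K$ planned diagnoses are made, even those planned after $Y$. The actual data can be generated from the augmented data. For $\delta\in\{1/2,1/4,\dots\}$, partition $(1/2,1]$ into cells $B=(t_B,t_B+\delta]$, and define the orthonormal functions

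$$u_{Br}(t)=\sqrt{2/\delta}\,\cos\{\pi r(t-t_B)/\delta\}\,1_B(t),\qquad r\ge1.$$

**Lemma 1.** *Let $\mathcal I_{Br}$ be the Fisher information of the augmented data for perturbing $\lambda$ in the direction $u_{Br}$. Under Conditions 1–4, for every $K$-visit schedule and every $\Lambda\in\mathcal L$,*

$$\sum_B\sum_{r\ge1}\mathcal I_{Br}\lesssim nJ\{\log(1/\delta)\}.$$

**Theorem 2.** *Under Conditions 1–4, the schedule of Section 3.3 gives $\sup_tE\{\widehat F(t)-F(t)\}^2\lesssim r_{n,K}$. If $\tilde\theta\in\Theta$ and $\tilde V$ is nondecreasing with $0=\tilde V(0)\le\tilde V(1)\le\nu_+$, then*

$$E\|\widehat\Lambda-\Lambda\|_2^2\lesssim r_{n,K}+E\|\tilde\theta-\theta\|^2+E\|\tilde V-V\|_\infty^2 .$$

Now regard $\theta$, $V$ and the law of $(X,C^*)$ as fixed and known. Define

$$\mathcal R(n,K)=\inf\ \sup_{\Lambda\in\mathcal L}E\|\widehat\Lambda-\Lambda\|_2^2,$$

where the infimum is over all $K$-visit schedules, autopsy rules and estimators.

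**Theorem 3.** *Under Conditions 1–4, $\mathcal R(n,K)\asymp r_{n,K}$ for all $n,K\ge2$. The minimax integrated squared error for $F$ has the same order, and (4) attains it without knowledge of $\theta$, $V$ or the law of $(X,C^*)$.*

To make the rate explicit, let

$$M(u)=(1-q)^{1-u}p^u+q^{1-u}(1-p)^u .$$

This function is strictly log-convex, tends to infinity in both directions, and satisfies $M(0)=M(1)=1$. For $s\ge0$ there are therefore unique $\alpha_0(s),\alpha_1(s),\chi(s)\ge0$ such that

$$\alpha_0+\alpha_1=s,\qquad M(-\alpha_0)=M(1+\alpha_1)=e^{\chi(s)}. \tag{5}$$

Thus $\chi(s)$ is the height of the horizontal chord of length $1+s$ across the graph of $\log M$. Put

$$\rho=e^{\chi(1)},\qquad \kappa_1=\frac1{3\chi'(1)-\chi(1)},\qquad \kappa_2=\frac1{2\chi'(0)}=\frac12\left\{\frac1{\mathrm{KL}(h_0\|h_1)}+\frac1{\mathrm{KL}(h_1\|h_0)}\right\},$$

and

$$a(\kappa)=\min_{0\le s\le1}\frac{1+\kappa\chi(s)}{2+s}. \tag{6}$$

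Let $s(\kappa)$ be the minimizer in (6).

**Theorem 4.** *Assume Conditions 1–4 and write $\kappa=K/\log n$. Then $\rho>1$, $0<\kappa_1<\kappa_2$, and the following hold.*

1. *If $\kappa\le\kappa_1$, then $\mathcal R(n,K)\asymp(n\rho^K)^{-2/3}$.*
2. *If $\kappa_1+\epsilon\le\kappa\le\kappa_2-\epsilon$, then $\mathcal R(n,K)\asymp n^{-2a(\kappa)}(\log n)^{1/\{2+s(\kappa)\}}$, with constants that also depend on $\epsilon>0$.*
3. *If $\kappa\ge\kappa_2$, then $\mathcal R(n,K)\asymp n^{-1}\{1+(\log n)^2/K\}$.*

*In particular, if $K/\log n\to\kappa\in[0,\infty)$, then $\mathcal R(n,K)=n^{-2a(\kappa)+o(1)}$.*

The proofs are in Supplementary Materials A–E. Deng, Zeng and Wang require a gap $\eta>0$ between visits, which allows at most $1+1/\eta$ visits. Part 1 shows that the rate $n^{-1/3}$ cannot then be improved uniformly over $\mathcal L$, even by a logarithm. A better power of $n$ requires order $\log n$ visits. The exponent $a(\kappa)$ reaches $1/2$ exactly at $\kappa_2$.

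## 5. Application to Reported Diagnostic Accuracies

The table evaluates the constants at accuracies that appear in Deng, Zeng and Wang (2026).

| Setting | $p$ | $q$ | $\rho$ | $\kappa_1$ | $\kappa_2$ |
|---|---|---|---|---|---|
| Alzheimer's disease | 0.83 | 0.55 | 1.26 | 1.60 | 2.97 |
| Their simulation settings 1–3 | 0.90 | 0.60 | 1.51 | 0.98 | 1.57 |
| Their simulation settings 4–6 | 0.80 | 0.50 | 1.16 | 2.44 | 4.83 |
| Cognitive screening | 0.80 | 0.80 | 1.70 | 0.77 | 1.20 |

When $p=q$, equation (5) gives $\rho=\{p^2+(1-p)^2\}/\sqrt{p(1-p)}$. For Alzheimer's disease, $\rho^3\approx2$. In the first regime, three more optimally placed visits thus change the rate formula as much as doubling the cohort. This compares orders and is not a finite-sample guarantee.

## 6. Discussion

For given diagnostic accuracy, the order of the optimal risk is determined by the sample size and the cap on visits. Adapting visits to covariates or earlier diagnoses changes only the constant, and so does autopsying every decedent.

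The construction uses closely spaced visits, so it does not satisfy a fixed separation condition. It also relies on errors being conditionally independent at short lags. That assumption is more credible for assay noise than for clinical judgment. Exact ties are inessential: moving each visit by at most $\varepsilon$ changes the law of the survivors' diagnoses by $O(nK\varepsilon)$ in total variation.

By Theorem 2, preliminary estimators of $(\theta,V)$ with mean squared error $O(1/n)$ preserve the optimal order for $\Lambda$. We have not constructed such estimators, and we have not shown that the nonparametric maximum likelihood estimator attains our rates. Adaptive assays of archived specimens can move backwards in time and are outside our class of schedules.

## 7. Significance Statement

With independent diagnostic errors, a bounded number of visits, and a hazard known only to be bounded above and below, the cube-root rate cannot be beaten. If visits may be closely spaced, additional ones have an exponential effect. A logarithmic number, with an explicit coefficient, is necessary and sufficient to reach the parametric exponent.

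# Supplementary Material

Sections A–D use Lemmas S1 and S2 and the notation of Section E. That section concerns only the two random walks and can be read first.

## A. Proof of Lemma 1

Put $d=\log(1/\delta)$. The scores of successive subjects are martingale differences. It therefore suffices to bound one subject's contribution by $CJ(d)$, conditionally on the earlier records and the randomization. Given also $X$, the planned times are functions $Q_j(y)$ of the diagnoses, and these functions do not depend on $(Y,\Delta)$.

**The likelihood.** Let $Z=(X,Y,\Delta)$, whose law does not involve $\Lambda$, and let $\varrho(t)=e^{\beta^\top X(t)+b}$. The law of $b$ given $Z$ is the normal law reweighted by $\exp(\Delta b-ve^b)$, where $0\le v\le C$. Hence $T$ has conditional density $\lambda(t)w(t)$ on $[0,1]$, where

$$w(t)=E\left[\varrho(t)\exp\left\{-\int_0^t\varrho\,d\Lambda\right\}\,\middle|\,Z\right].$$

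Uniformly in $Z$ and $\Lambda$, we have $c\le w\le C$, the function $w$ is $C$-Lipschitz, and $P(T>1\mid Z)\ge c$. The subdensity of $Y$ on $\{\Delta=1\}$ given $X$ is at most $C$.

Let $o$ consist of $y$ and, if $\Delta=1$, the autopsy result. Let $\mathcal T_o$ be $(0,\infty)$ if $\Delta=0$, $(0,Y]$ if $W=1$, and $(Y,\infty)$ if $W=0$. Given $Z$ and $T=t$, the probability of $o$ is

$$L_o(t)=P_j(y)1\{t\in\mathcal T_o\}\qquad\text{for }Q_j(y)<t\le Q_{j+1}(y).$$

Thus $\sum_oL_o(t)=1$. Write $m_o=E\{L_o(T)\mid Z\}$.

**The score.** The score in the direction $u_{Br}$ is

$$\frac1{m_o}\int u_{Br}wL_o\,dt-E\left[\int u_{Br}(t)\varrho(t)1\{t\le T\}\,dt\,\middle|\,Z,o\right].$$

The $u_{Br}$ are orthonormal and orthogonal to constants on each cell. The function $\varrho(t)1\{t\le T\}$ has oscillation at most $Ce^b$ on the cell containing $T$, and at most $Ce^b\delta$ on the others. By Jensen's and Bessel's inequalities, the expected squares of the second terms sum to $O(\delta)$, and $\delta\le J(d)$.

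By Bessel's inequality again, it remains to bound

$$E\sum_B\sum_o\mathcal V_{B,o},\qquad \mathcal V_{B,o}=\frac1{m_o}\inf_{z\in\mathbb R}\int_B(wL_o-z)^2\,dt .$$

We split the pairs $(B,o)$ into three classes.

**Cells with no visit and no observed death.** Here $L_o$ is constant on $B$ and $m_o\gtrsim\delta L_o$. Thus $\mathcal V_{B,o}\lesssim\delta^2L_o$. Summing over $o$ and $B$ gives $O(\delta)$.

**Cells containing a visit.** Put $B_j=B\cap(Q_j,Q_{j+1}]\cap\mathcal T_o$. Then

$$\mathcal V_{B,o}\lesssim\sum_{j=0}^K|B_j|P_j(y)^2/m_o .$$

For given $(y,j)$, a cell in this class with $|B_j|>0$ must contain $Q_j(y)$ or $Q_{j+1}(y)$. There are at most two such cells, and they do not depend on $(Y,\Delta)$. Fix one of them, and define

$$e^{-S}=\min_{i\le j}\frac{P_i(y)}{P_j(y)},\qquad e^{-S'}=\min_{i\ge j}\frac{P_i(y)}{P_j(y)}.$$

Under the product law $P_j$, the pair $(S,S')$ is distributed as $(\bar S^0_j,\bar S^1_{K-j})$.

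Within $\mathcal T_o$, we have $L_o\ge P_je^{-S}$ to the left of $B_j$ and $L_o\ge P_je^{-S'}$ to its right. Let $\zeta$ be the distance from $Y$ to $B$ if $\Delta=1$, and let $\zeta=1$ otherwise. When $|B_j|>0$, the set $\mathcal T_o$ contains:

- both $(0,1/2]$ and $(1,\infty)$, if $\Delta=0$;
- $(0,1/2]$ and a subinterval of $[0,1]$ of length $\zeta$ to the right of $B$, if $W=1$;
- $(1,\infty)$ and a subinterval of $[0,1]$ of length $\zeta$ to the left of $B$, if $W=0$.

Also $m_o\gtrsim|B_j|P_j$. In every case, therefore,

$$\frac{|B_j|P_j^2}{m_o}\lesssim P_j\Big[\min\{1,\delta e^S,\delta e^{S'}/\zeta\}+\min\{1,\delta e^S/\zeta,\delta e^{S'}\}\Big].$$

Since $S,S'\ge0$, the right side is unchanged when $\zeta$ is replaced by $\zeta\vee\delta$. The bound on the density of death gives $P(\zeta\vee\delta\le x\mid X)\lesssim x$ for $0<x\le1$. The right side is nonincreasing in $\zeta$, so its expectation is at most a constant times its integral over $\zeta\in(0,1)$.

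Substitute $\zeta=e^{-z}$ and sum over $y$ and $j$. By (S3) and Lemmas S1(a) and S2(a), this class contributes at most a constant times

$$\int_0^\infty e^{-z}\int_{-\infty}^de^{x-d}\{A(x,x-z)+A(x-z,x)\}\,dx\,dz\lesssim J(d)\int_0^\infty e^{-(1-\bar\alpha)z}\,dz .$$

This is $O\{J(d)\}$ because $\bar\alpha<1$.

**The cell containing an observed death, if it has no visit.** Here $Y\in B\subset(Q_j,Q_{j+1}]$ for some $j$, and $\mathcal V_{B,o}\lesssim|B_j|P_j^2/m_o$. Now let $\zeta$ be the distance from $Y$ to $\{Q_j,Q_{j+1}\wedge1\}$.

We have $m_o\gtrsim|B_j|P_j$ and $m_o\gtrsim\zeta P_j$. Also $m_o\gtrsim e^{-CK}P_j$, because $P(T\in\mathcal T_o\mid Z)\ge c$ and $P_i/P_j\ge e^{-CK}$ for all $i$. Hence

$$\mathcal V_{B,o}\lesssim P_j(y)\min\{1,\delta/\zeta,\delta e^{CK}\}.$$

The first entry and $\sum_oL_o(Y)=1$ bound the total by $C$. Alternatively, integrating the minimum of the other two entries over $Y\in(Q_j,Q_{j+1}\wedge1]$ gives $O(\delta K)$. Summing over $y$ and $j$ then gives $O(\delta K^2)$. By Lemma S2(a), $\min(1,\delta K^2)\lesssim J(d)$. ∎

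## B. Proof of Theorem 2

**Mean and second moment.** Fix the level and $U$, and condition on $Y=1$ and $T$. The three random factors in $\phi_j$ involve disjoint diagnoses and are independent. The factor $p-\xi_j$ has mean $(p+q-1)1\{T>Q_j\}$. The factor $\xi_{j+1}-1+q$ has mean $(p+q-1)1\{T\le Q_{j+1}\}$. Therefore

$$E\phi_j=\{F(Q_{j+1})-F(Q_j)\}E_j\omega_j .$$

For each $k$ and $j$, the value $U=k-j$ has probability $1/M_l$. Thus $Z_{lk}$ is unbiased for the increment of $F$ over $B_{lk}$.

The function $F$ is $C$-Lipschitz, so each interval $(Q_m,Q_{m+1}]$ with $1\le m<K$ has mass $O(\delta)$. The two outer intervals have mass at most one. Changing measure from each $P_m$ to $P_j$ gives

$$E\phi_j^2\lesssim E_j\Big[\omega_j^2\Big(\pi_{j0}+\pi_{jK}+\delta+\delta\sum_{m\ne j}\pi_{jm}\Big)\Big]\lesssim\delta E_j\omega_j .$$

The last step uses (3) and $\sum_{m\ne j}\pi_{jm}\ge2$. Consequently,

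$$EZ_{lk}^2\lesssim\frac{M_l\delta}{\varpi_l\Gamma_l}\le\frac{1+K\delta}{\varpi_l\Gamma_l}. \tag{S1}$$

**The normalizer.** Harris's (1960) inequality states that bounded nondecreasing functions of independent real variables have nonnegative covariance. Under $P_j$, the numerator of $\omega_j$ and the reciprocal of its denominator are both nondecreasing in the independent variables $-\ell(\xi_i)$, $i<j$, and $\ell(\xi_i)$, $i>j+1$. Thus

$$E_j\omega_j\ge E\min\{1,\delta e^{S^0_{j-1}},\delta e^{S^1_{K-j-1}}\}\cdot E\Big[\Big\{\sum_{k\ge0}(e^{-S^0_k}+e^{-S^1_k})\Big\}^{-1}\Big].$$

Both walks have positive drift, so the last factor is a positive constant.

Next, $\inf_kP(S^i_k\ge0)>0$, so the strong Markov property gives $P(S^i_k\ge x)\ge cP(\bar S^i_k\ge x)$ for all $x$. Writing the first factor as an integral of products of tail probabilities, we may replace the walks by their maxima at a constant cost. Increments are bounded, so changing each index by at most two also costs only a constant. Summing over $j$ gives $\Gamma_l\gtrsim J(l\log2)$. By (S1), $EZ_{lk}^2\lesssim v_l/\varpi_l$.

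**Risk of $\widehat F$.** The mean of (4) is the linear interpolant of $F$ on the grid of mesh $2^{-L}$. Its bias is therefore $O(e^{-d_n})$. At a fixed $t$, at most one tent per level is nonzero, and each subject contributes to one level. Hence

$$\operatorname{var}\widehat F(t)\lesssim\frac1n\sum_l\frac{v_l}{\varpi_l}=\frac1n\Big(\sum_{l=0}^Lv_l^{1/2}\Big)^2 .$$

If $2^l<K$, Lemma S2(a) gives $J(l\log2)\gtrsim K$. So for every $l$,

$$v_l^{1/2}\lesssim J(l\log2)^{-1/2}+2^{-l/2}.$$

Since $d_n\ge1/2$ and $\log J$ is 1-Lipschitz, $\sum_lv_l^{1/2}\lesssim1+H(d_n)$. The first assertion now follows from (2).

**Inversion.** Let

$$\Psi(\Lambda)(t)=E\left[1\{Y=1\}\left\{1-\exp\left(-\int_0^t\varrho\,d\Lambda\right)\right\}\right],$$

so that $F=\Psi(\Lambda)$. Take $\Lambda_1,\Lambda_2\in\mathcal L$ and $h=\Lambda_1-\Lambda_2$. The mean value theorem and integration by parts give

$$\Psi(\Lambda_1)(t)-\Psi(\Lambda_2)(t)=E\left[1\{Y=1\}\,G_t\left\{\varrho(t)h(t)-\int_0^th\varrho'\,du\right\}\right],$$

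where $\exp(-Ce^b)\le G_t\le1$. The coefficient of $h(t)$ is at least $c$ by Conditions 1–3, and $|\varrho'|\le Ce^b$. Hence

$$|h(t)|\lesssim|\Psi(\Lambda_1)(t)-\Psi(\Lambda_2)(t)|+\int_0^t|h|\,du .$$

Gronwall's inequality yields

$$\|\Lambda_1-\Lambda_2\|_2\lesssim\|\Psi(\Lambda_1)-\Psi(\Lambda_2)\|_2. \tag{S2}$$

By (S2) and the definition of $\widehat\Lambda$,

$$\|\widehat\Lambda-\Lambda\|_2\lesssim\|\widehat F-F\|_2+\sup_{\Lambda'\in\mathcal L}\|\widetilde\Psi(\Lambda')-\Psi(\Lambda')\|_\infty .$$

The function $f$ is a smooth function of $\sigma$, $\int_0^te^{\beta^\top X}d\Lambda$ and $\int_0^1e^{\gamma^\top X}dV$, which range over a compact set. By integration by parts, it is uniformly Lipschitz in $(t,\Lambda,\theta,V)$, with the supremum norm on functions. Replacing $(\tilde\theta,\tilde V)$ by $(\theta,V)$ therefore changes $\widetilde\Psi$ by $O(\|\tilde\theta-\theta\|+\|\tilde V-V\|_\infty)$.

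What remains is a centered sample mean indexed by $(t,\Lambda')$. The class is uniformly bounded and has $\varepsilon$-bracketing entropy $O(1/\varepsilon)$. For a uniformly bounded class with finite bracketing integral, the expected squared supremum is $O(1/n)$ (van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.14.5). This proves the second assertion. ∎

## C. Proof of Theorem 3

The upper bounds follow from Theorem 2. For the lower bound, fix $\delta$ as in Lemma 1 and an integer $R\ge1$. Set

$$\lambda_\vartheta=\frac{\lambda_-+\lambda_+}2+\sum_B\sum_{r=1}^R\vartheta_{Br}u_{Br},\qquad|\vartheta_{Br}|\le\varepsilon:=\frac{(\lambda_+-\lambda_-)\sqrt\delta}{4R}.$$

These hazards satisfy Condition 1. The primitives of the $u_{Br}$ are orthogonal sine functions supported on $B$, with norms $\delta/(\pi r)$. By projection, any estimator of $\Lambda$ yields estimators $\widehat\vartheta_{Br}$ such that

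$$\|\widehat\Lambda-\Lambda_\vartheta\|_2^2\ge\sum_{B,r}\Big(\frac\delta{\pi r}\Big)^2(\widehat\vartheta_{Br}-\vartheta_{Br})^2 .$$

Give the coordinates independent priors with density $\varepsilon^{-1}\cos^2\{\pi\vartheta/(2\varepsilon)\}$ on $[-\varepsilon,\varepsilon]$. The augmented likelihood is smooth in $\vartheta$, with fixed support and bounded scores. The van Trees inequality (Gill and Levit, 1995) then bounds the Bayes squared error of each coordinate below by $(\bar{\mathcal I}_{Br}+\pi^2/\varepsilon^2)^{-1}$, where the bar denotes the prior average.

There are $R/(2\delta)$ coordinates. The Cauchy–Schwarz inequality and Lemma 1 give

$$\mathcal R(n,K)\ge\frac{\{\sum_{B,r}\delta/(\pi r)\}^2}{\sum_{B,r}(\bar{\mathcal I}_{Br}+\pi^2/\varepsilon^2)}\gtrsim\frac{(1+\log R)^2}{nJ\{\log(1/\delta)\}+R^3\delta^{-2}} .$$

By Lemma S2(b) and (2), some $m\in(0,d_n]$ satisfies $nJ(d_n-m)\lesssim m^2e^{2d_n}$. Choose a dyadic $\delta\le1/2$ with $\delta\asymp e^{m-d_n}$, and take $R=\lceil e^{2m/3}\rceil$. The numerator is of order $(1+m)^2$, and the denominator is $O\{(1+m^2)e^{2d_n}\}$. Hence $\mathcal R(n,K)\gtrsim e^{-2d_n}$.

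Taking instead $\delta=1/2$ and $R=1$, and bounding the information by its complete-data value $O(n)$, gives $\mathcal R(n,K)\gtrsim1/n$.

Finally, projecting any estimator of $F$ onto $\Psi(\mathcal L)$ gives, by (S2), an estimator of $\Lambda$ with at most a constant times its error. The lower bound therefore holds for $F$ as well. ∎

## D. Proof of Theorem 4

We have $\rho>1$ because $\chi(0)=0$ and $\chi'>0$. The function $(2+s)\chi'(s)-\chi(s)$ is strictly increasing, with values $1/\kappa_2>0$ at zero and $1/\kappa_1$ at one. Hence $0<\kappa_1<\kappa_2$. Differentiating (6) gives $s(\kappa)=1$ for $\kappa\le\kappa_1$ and $s(\kappa)=0$ for $\kappa\ge\kappa_2$. In between, $0<s(\kappa)<1$ and $a(\kappa)=\kappa\chi'\{s(\kappa)\}$.

The logarithm of $e^dH(d)$ has derivative at least one. It therefore suffices to find $d_*$ with $e^{d_*}H(d_*)\asymp\sqrt n$, for then $d_n=d_*+O(1)$. We may take $n$ large, since all the stated quantities are of order one for bounded $n$.

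**Part 1.** Let $x_1=K\chi'(1)$. The concave function $x-I(x)$ attains its maximum $K\chi(1)$ at $x_1$. Its second derivative is of order $-1/K$ on $(x_0,\bar x)$, and its slope is $1-\bar s<0$ beyond $\bar x$.

For $x\ge(x_0+x_1)/2$, the factor $ge^I$ is of order $K^{-1/2}$. For smaller $x$ this factor is $O(K)$, while $x-I(x)\le K\chi(1)-cK$ and has slope at least $c$. Comparison with a Gaussian integral gives

$$\int_{-\infty}^de^xg(x)\,dx\asymp\rho^K\qquad\text{for all }d\ge x_1,$$

the lower bound coming from $[x_1-c\sqrt K,x_1]$.

By Lemma S2(a) and (c), $e^dH(d)\asymp e^{3d/2}\rho^{-K/2}$ for $d\ge x_1$. Take $d_*=\{\log n+K\chi(1)\}/3$. The inequality $d_*\ge x_1$ is exactly $\kappa\le\kappa_1$. Finally, $e^{-2d_*}=(n\rho^K)^{-2/3}\ge1/n$ because $a(\kappa)\le1/2$.

**Part 2.** Here $s=s(\kappa)$ stays away from zero and one. The point $d^\circ=a(\kappa)\log n=K\chi'(s)$ satisfies $s_{d^\circ}=s$ and $2d^\circ+I(d^\circ)=\log n$. Take

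$$d_*=d^\circ-\frac{\log K}{2(2+s)} .$$

Since $I''=O(1/K)$, we have $2d_*+I(d_*)=\log n-\frac12\log K+O(1)$.

By (S5), $-(\log g)'\le1-c$ to the left of $d_*$. Therefore

$$J(d_*)\asymp g(d_*)\asymp K^{-1/2}e^{-I(d_*)} .$$

Lemma S2(c) gives $e^{2d_*}H(d_*)^2\asymp n$. The resulting rate is $e^{-2d_*}=n^{-2a(\kappa)}K^{1/(2+s)}$, which exceeds $1/n$.

**Part 3.** Now $x_0\ge\frac12\log n$, so Lemma S2(c) gives $H(d)\asymp d/\sqrt K$ for $d\le\frac12\log n$. If $K\le(\log n)^2$, take $d_*=\frac12\log n-\log(\log n/\sqrt K)$. If $K>(\log n)^2$, then $H(\frac12\log n)\lesssim1$, so $d_n\ge\frac12\log n-O(1)$ and $r_{n,K}\asymp1/n$.

The final assertion follows from the three parts. At $\kappa_1$ and $\kappa_2$ we also use the continuity of $a$ and the monotonicity of $\mathcal R$ in $K$. ∎

## E. Useful Lemmas

Let $N^i(x)=\min\{j\ge0:S^i_j\ge x\}$, which is zero for $x\le0$. The expected number of spare positions after the two sequential tests is

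$$A(x,x')=E\{K+1-N^0(x)-N^1(x')\}_+=\sum_{j=0}^KP(\bar S^0_j\ge x)P(\bar S^1_{K-j}\ge x').$$

Integrating tail probabilities gives

$$\sum_{j=0}^KE\min\{1,e^{\bar S^0_j-d},e^{\bar S^1_{K-j}+z-d}\}=\int_{-\infty}^de^{x-d}A(x,x-z)\,dx, \tag{S3}$$

and likewise with $z$ added to the first walk. At $z=0$, both sides equal $J(d)$.

The increments of the walks have cumulant generating functions $\log M(-\alpha)$ and $\log M(1+\alpha)$. Both have positive first and second derivatives on $[0,\infty)$. By (5), $\chi$ is the inverse of the sum of their inverses. So $\chi$ is smooth, with $\chi(0)=0$, $\chi'>0$ and $\chi''>0$, and both $\alpha_i$ are strictly increasing.

Let $P^s$ be the law under which the increments of $S^i$ are exponentially tilted by $\alpha_i(s)$. Differentiating (5) shows that their means $\mu_i$ satisfy

$$1/\mu_0+1/\mu_1=1/\chi'(s). \tag{S4}$$

At $s=0$ this gives the second formula for $\kappa_2$.

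The numbers $\alpha_0(1)$ and $\alpha_1(1)$ are positive and sum to one. We can therefore fix $\bar s\in(1,2]$ with $\bar\alpha=\max_i\alpha_i(\bar s)<1$. Define

$$x_0=K\chi'(0),\qquad\bar x=K\chi'(\bar s),\qquad I(x)=\max_{0\le s\le\bar s}\{sx-K\chi(s)\},$$

and let $s_x=I'(x)$ be the maximizer. Then $s_x=0$ for $x\le x_0$, and $s_x\asymp\min\{1,(x-x_0)/K\}$ for $x>x_0$. The map $x\mapsto s_x$ is nondecreasing and $C/K$-Lipschitz. Put

$$g(x)=\frac{\sqrt K+(x_0-x_+)_+}{(1+\sqrt Ks_x)^2}\,e^{-I(x)},\qquad\widetilde J(d)=\int_{-\infty}^de^{x-d}g(x)\,dx .$$

The function $g$ is continuous and piecewise smooth, and wherever it is differentiable,

$$s_x\le-(\log g)'(x)\le s_x+C/\sqrt K. \tag{S5}$$

In particular, $g$ is nonincreasing and $\widetilde J\ge g$.

**Lemma S1.**

*(a) For all real $x$ and all $z\ge0$, $A(x,x-z)+A(x-z,x)\lesssim e^{\bar\alpha z}g(x)$.*

*(b) There is a constant $K_0$ such that $A(x,x)\gtrsim g(x)$ whenever $K\ge K_0$ and $x\le\bar x$.*

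**Proof.** *Normal approximation.* Under $P^s$, uniformly in $s\in[0,\bar s]$, the increments are bounded, and their means $\mu_i$ and variances $\varsigma_i^2$ are bounded away from zero. For $x>0$, decomposing at the first passage time gives

$$0\le P^s\{N^i(x)\le j\}-P^s(S^i_j\ge x)\le\sum_{k=1}^jP^s(x\le S^i_{j-k}\le x+C)\,P^s(S^i_k<0).$$

By the Berry–Esseen and Hoeffding inequalities, the sum is at most $C\sum_k(j-k+1)^{-1/2}e^{-ck}\lesssim j^{-1/2}$.

Apply Berry–Esseen to $S^i_j$ for $x/(2\mu_i)\le j\le2x/\mu_i$. In that range, replacing the scale $\varsigma_i\sqrt j$ by $\varsigma_i\sqrt{x/\mu_i}$ changes the normal probability by $O(x^{-1/2})$. Monotonicity in $j$ covers the remaining range. Thus $N^i(x)$ is within Kolmogorov distance $C/\sqrt x$ of the normal law with mean $x/\mu_i$ and variance $x\varsigma_i^2/\mu_i^3$. In particular, its atoms are $O(x^{-1/2})$.

*Change of measure.* Write $N=N^0(x)+N^1(x-z)$ and $v=\chi(s)\asymp s$. The likelihood ratio at the stopping times gives

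$$A(x,x-z)=E^s\Big[(K+1-N)_+\exp\{vN-\alpha_0S^0_{N^0(x)}-\alpha_1S^1_{N^1(x-z)}\}\Big].$$

Take $s=s_x$. Each stopped walk is at least its target, so

$$A(x,x-z)\lesssim e^{\bar\alpha z-I(x)}E^s\big[(K+1-N)_+e^{-v(K+1-N)}\big]. \tag{S6}$$

For $z=0$ and $x\ge0$ the reverse inequality also holds, because overshoots are bounded.

*Part (a).* The two terms are treated in the same way, so consider the first. If $\sqrt Ks_x\ge1$, then $x>x_0\asymp K$. The atoms of $N^0(x)$, and hence those of $N$, are then $O(K^{-1/2})$. The expectation in (S6) is at most

$$CK^{-1/2}\sum_{k\ge1}ke^{-vk}\lesssim K^{-1/2}s_x^{-2},$$

which gives the claim.

If $\sqrt Ks_x<1$, then $I(x)\lesssim Ks_x^2\le1$, so $g(x)\gtrsim\sqrt K+(x_0-x_+)_+$. Replacing $x$ by $x\wedge x_0$ can only increase $A$ and does not change this last expression. So assume $x\le x_0$. Wald's first identity and (S4) give $EN\ge x_+/\chi'(0)-Cz$. His second identity and bounded overshoots give $\operatorname{var}N\lesssim K$. Therefore

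$$A(x,x-z)\le(K+1-EN)_++(\operatorname{var}N)^{1/2}\lesssim(x_0-x_+)+z+\sqrt K,$$

which suffices because $1+z\lesssim e^{\bar\alpha z}$.

*Part (b).* Let $x_0\le x\le\bar x$ and $s=s_x$. By (S4), $N$ is within Kolmogorov distance $C/\sqrt K$ of a normal law with mean $x/\chi'(s)=K$ and variance of order $K$. Put

$$k_*=\max\{\sqrt{K_0},\ \sqrt K/(1+\sqrt Ks)\}\le\sqrt K .$$

Then $P^s(k_*\le K+1-N\le2k_*)\ge(ck_*-C)/\sqrt K$, with $c$ and $C$ independent of $K_0$. Fix $K_0$ so large that this is at least $ck_*/(2\sqrt K)$. Since $vk_*\lesssim1$, the reverse of (S6) gives

$$A(x,x)\gtrsim e^{-I(x)}k_*^2/\sqrt K\ge g(x).$$

For $x\le x_0$, we have $A(x,x)\ge A(x_0,x_0)\gtrsim\sqrt K$. Also, by Jensen's inequality and Wald's identity, $A(x,x)\ge K-EN\ge(x_0-x_+)/\chi'(0)-C$. Together these give $A(x,x)\gtrsim g(x)$. ∎

**Lemma S2.**

*(a) For $d\ge0$, $J(d)\asymp\widetilde J(d)\gtrsim K\min\{1,e^{x_0/2-d}\}$.*

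*(b) For every $d>0$ there is $m\in(0,d]$ with $H(d)\lesssim mJ(d-m)^{-1/2}$.*

*(c) If $0<d\le x_0$, then $H(d)\asymp d/\sqrt K$. If $s_d\ge\epsilon>0$, then $H(d)\asymp J(d)^{-1/2}$, with constants that also depend on $\epsilon$.*

**Proof.** *Part (a).* Equation (S3) and Lemma S1(a) give $J\lesssim\widetilde J$. For $x\ge\bar x$, we have $g(x)=g(\bar x)e^{-\bar s(x-\bar x)}$. Hence

$$\int_{\bar x}^\infty e^xg\,dx\le\frac1{\bar s-1}\int_{-\infty}^{\bar x}e^xg\,dx .$$

Lemma S1(b) now gives $J\gtrsim\widetilde J$ for $K\ge K_0$. For $K<K_0$, we have $\widetilde J(d)\lesssim e^{-d}\le J(d)$. The last inequality in (a) holds because $g\gtrsim K$ on $(-\infty,x_0/2]$.

*Two estimates.* For $d\le x_0$, the bound $\widetilde J\ge g$ gives

$$H(d)\lesssim\int_0^d(\sqrt K+x_0-x)^{-1/2}\,dx\le\frac{2d}{(\sqrt K+x_0)^{1/2}}\lesssim\frac d{\sqrt K}. \tag{S7}$$

For $x\le y\le d$, (S5) gives $g(y)\le\widetilde J(x)e^{-\{I(y)-I(x)\}}$. Also $I$ is nondecreasing and 2-Lipschitz. Consequently,

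$$\widetilde J(d)=e^{x-d}\widetilde J(x)+\int_x^de^{y-d}g(y)\,dy\le3\widetilde J(x)e^{-\{I(d)-I(x)\}/4}. \tag{S8}$$

*Part (b).* Since $J(0)=K+1$, (S7) bounds $H(d\wedge x_0)$ in the required form with $m=d$. Now suppose $d>x_0$. For $x_0\le x\le d$,

$$I(d)-I(x)\ge\tfrac12(d-x)s_{(x+d)/2}\gtrsim s_d(d-x).$$

Put $m=\min\{d,\sqrt K,1/s_d\}$. By (S8) and $s_d\gtrsim\min\{1,(d-x_0)/K\}$,

$$H(d)-H(x_0)\lesssim\min\{d-x_0,1/s_d\}J(d)^{-1/2}\lesssim mJ(d)^{-1/2}.$$

By (S5), $g(y-m)\lesssim g(y)$ for all $y\le d$, so $J(d-m)\lesssim J(d)$. Each of the two pieces of $H(d)$ thus has a bound of the required form. Choose the $m$ that gives the larger bound.

*Part (c).* The first statement follows from (S7) and $J\le K+1$. If $s_d\ge\epsilon$, then $d-x_0\gtrsim K$, so $I(d)\gtrsim s_d(d-x_0)\gtrsim d$. Convexity and $I(0)=0$ give $I(d)-I(x)\gtrsim d-x$ for $0\le x\le d$. Then (S8) yields $H(d)\lesssim J(d)^{-1/2}$. The reverse bound holds because $d>x_0\gtrsim1$ and $\log J$ is 1-Lipschitz. ∎
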